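# Learning the Dirichlet Boundary of a Diffusion System within a Constant Factor under an Exact Seed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion from a few seeds is used to compute saliency maps and to compress images. The seeds and their values form the Dirichlet boundary of an elliptic system. The basic learning problem is to choose $k$ seeds so that the solution fits a given map. Submodularity does not settle this problem, and greedy selection can leave a positive error when a perfect fit exists.

We measure the error in the energy norm of the system. For every weighted undirected graph and every finite family of real target maps, we prove that a deterministic polynomial-time algorithm finds **exactly $k$** seeds whose error is at most an absolute constant times the optimum. The constant is very large, but it does not depend on the graph, its conditioning, the targets or $k$. The algorithm is a local search that uses each failure to meet the budget to halve a bound on its mismatch with the unknown optimal boundary.

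We also show that, unless P = NP, the problem has no polynomial-time approximation scheme, and its version with plain squared error has no $n^{1-\varepsilon}$-approximation on general $n$-node graphs.

## 1. Introduction

Many vision methods describe a map on an image by a few seeds and a Partial Differential Equation (PDE) that fills in the rest. Liu, Cao, Lin and Shan [1] proposed to *learn* the boundary condition of such a PDE from the image. Their model is the Linear Elliptic System with Dirichlet boundary (LESD). The same task appears in PDE-based compression, where the seeds are the stored pixels [2, 3], and in active learning on graphs [4, 5].

Most existing methods fall into two groups. The *submodular* methods [1, 4, 5, 6] use an objective with diminishing returns, such as the total score produced by equal sources. The greedy bound of [7] then guarantees a fixed fraction of the best possible gain. This bound does not control the error that remains, which is what matters when a few seeds explain most of the map.

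The *sparse approximation* methods fit an arbitrary map. Plonka et al. [8] expand it in Green's functions, and effective heuristics optimize seed positions and values [3, 9]. General guarantees for sparse approximation depend on eigenvalue or submodularity ratios, and they either bound the gain or use extra terms [10, 11]. For unrestricted dictionaries the problem is inapproximable [12, 13]. Green's functions of neighboring nodes can be almost parallel, so the general guarantees can be vacuous for diffusion.

This leaves the question behind [1] unanswered. If some $k$ seeds describe a map well, can we efficiently find $k$ seeds that describe it comparably well?

### 1.1. Paper Contributions

We answer this question positively for the energy norm. To our knowledge, this is the first constant ratio for arbitrary graphs and targets without exceeding the budget.

- We give a deterministic constant-factor approximation for choosing exactly $k$ seeds and their values (Theorem 1). It applies to every positive definite, symmetric, diagonally dominant operator.
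- We obtain ratio $O(\gamma)$ for operators within a factor $\gamma$ of such an operator, which covers full diffusion tensors. We also obtain a constant ratio for best subset regression on walk-summable designs (Corollaries 6 and 7).
- We show that, unless P = NP, the constant cannot approach 1, the energy norm cannot be replaced by plain squared error, and the exponent of $\gamma$ cannot be lowered (Theorem 8).

The ratio we prove is $10^{30}$. The result determines the approximability class of the problem, and it is not a practical error estimate.

### 1.2. Notations

The set $V$ consists of $n$ image elements, and $e_p$ is the indicator vector of $p$. For $U\subseteq V$, $\mathbb R^U$ is the space of functions on $V$ that vanish outside $U$. We write $S+p$ and $S-p$ for insertion and removal.

A matrix $A$ is *SDD* if it is symmetric and $A_{pp}\ge\sum_{q\ne p}|A_{pq}|$ for all $p$. Its principal submatrix on $U$ is $A_{UU}$, and $\preceq$ is the semidefinite order. The Euclidean norm is $|\cdot|$. The *energy* inner product and norm are
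$$\langle u,v\rangle=u^\top Av,\qquad \|u\|^2=u^\top Au .$$
Orthogonality and projections always refer to this inner product. All inputs are rational.

## 2. Boundary Learning for a PDE System

This section formulates the problem and states the main theorem. All proofs are in the Supplemental Materials.

### 2.1. Linear Elliptic System with Dirichlet Boundary

Let $c_{pq}=c_{qp}\ge0$ be the conductance between $p$ and $q$. Let $\zeta_p\ge0$ be the conductance from $p$ to an environment held at 0. Given a guidance map $g$, a weight $\lambda\ge0$, a seed set $S$ and seed values $\sigma$, the discretized LESD is
$$\sum_q c_{pq}\big(f(p)-f(q)\big)+(\zeta_p+\lambda)f(p)=\lambda g(p)\quad(p\notin S),\qquad f(p)=\sigma_p\quad(p\in S).\tag{1}$$
The left side is $(Af)(p)$ for an SDD matrix $A$, which we assume is positive definite. From now on $A$ may be any positive definite SDD matrix, and $c_{pq}=|A_{pq}|$ for $p\ne q$.

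### 2.2. Fitting the System to Target Maps

Let $y_1,\dots,y_m\in\mathbb R^V$ be targets, such as a saliency map or the channels of an image. They share the seed positions, and each has its own seed values. Writing $f_{S,\sigma}$ for the solution of (1), we define
$$E(S)=\sum_t\min_\sigma\|f_{S,\sigma}-y_t\|^2,\qquad \mathrm{OPT}=\min\{E(S):S\subseteq V_c,\ |S|\le k\}.\tag{2}$$
Here $V_c\subseteq V$ is a given candidate set and $1\le k\le|V_c|$. The energy norm charges errors in both the values and the differences along edges. Its continuous analogue is used for seed placement in [2].

After subtracting $\lambda A^{-1}g$ from all solutions and targets, we may assume $g=0$. Put $U=V\setminus S$. The solutions of (1) then form the space
$$H_S=\{f:(Af)(p)=0\text{ for }p\in U\}=(\mathbb R^U)^\perp .$$
Let $P_S$ be the projection onto $H_S$ and $Q_S$ the projection onto $\mathbb R^U$. With $r_t=Ay_t$,
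$$E(S)=\sum_t\|Q_Sy_t\|^2=\sum_t r_{t,U}^\top A_{UU}^{-1}\,r_{t,U}.\tag{3}$$
We call any set function of the form (3) an *error function*. Error functions are non-increasing, vanish at $V$, and are closed under nonnegative combinations.

Since $Q_Sy_t$ vanishes on $S$, the best seed values are $\sigma_p=y_t(p)$. When the target is the guidance map, this is the rule used in [1].

### 2.3. Obstacles to Greedy Selection

In the following examples, edges have conductance 1, and $\zeta_p+\lambda$ has a common value that tends to 0.

First take a single edge with $r=(1,-1)$. The error tends to 1 with no seed and also with one seed, and it is 0 with two seeds. So the gains have no diminishing returns, even approximately.

Next take a star with $d\ge3$ leaves, with $r=1$ on the leaves and $r=0$ at the hub. The set of all leaves has error 0. In the limit, the hub alone has error $d$, and one leaf alone has error $d(d-1)$. For $k=d$, greedy selection takes the hub first and ends with positive error, although $\mathrm{OPT}=0$.

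For $k=1$, trimming the perfect set of leaves loses a factor $d-1$. By adding isolated nodes with large target values and raising $k$ accordingly, the $d-1$ surplus seeds become an arbitrarily small fraction of $k$. Thus even a perfect solution that slightly exceeds the budget need not contain a good solution of size $k$.

### 2.4. Theoretical Analysis

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a positive definite SDD matrix $A$, targets $y_1,\dots,y_m$, a candidate set $V_c$ and a budget $k$, returns $S\subseteq V_c$ with*
$$|S|=k\qquad\text{and}\qquad E(S)\le C\cdot\mathrm{OPT},\qquad C=10^{30}.$$

Nodes outside $V_c$ can be eliminated exactly (Section A). We therefore describe the algorithm for $V_c=V$.

## 3. Learning the Boundary under an Exact Budget

We first define a mismatch between seed sets, then relate it to local moves, and finally show how to reduce it.

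### 3.1. Mismatch between Seed Sets

The count $|R\setminus S|$ compares seed sets poorly, because a strongly connected neighbor can substitute for a seed. We compare the solution spaces instead:
$$\delta(R,S)=\operatorname{tr}(P_RQ_S)\ge0 .$$
This is a fractional count of the dimensions of $H_R$ that $H_S$ lacks. It equals $|R\setminus S|$ when $A$ is diagonal.

**Lemma 2.** *For all $R,S,O\subseteq V$:*

*(a) $\delta(R,S)-\delta(S,R)=|R|-|S|$. In particular, $\delta(R,S)\ge|R|-|S|$.*

*(b) $\delta(O,S)\le2\delta(O,R)+2\delta(R,S)$.*

*(c) For fixed $R$, the map $S\mapsto\delta(R,S)$ is an error function.*

By (c), staying close to a reference set $R$ is a fitting problem of the same kind as (2).

### 3.2. Two Exchange Inequalities

In both lemmas, $F$ is any error function and $S,O\subseteq V$ are arbitrary.

**Lemma 3 (removal).** *If removing any one node of $S$ raises $F$ by at least $\ell\ge0$, then*
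$$\ell\,\delta(S,O)\le5F(S)+20F(O).$$

**Lemma 4 (insertion).** *Let $a,\xi\ge0$. Suppose that adding one or two nodes to $S$ never lowers $F$ by more than $a$. Suppose also that swapping one node of $S$ for one outside $S$ never lowers $F$ by more than $\xi$. Then*
$$F(S)\le16F(O)+18\,a\,\delta(O,S)+2n\xi .$$

It is essential that Lemma 4 contains $\delta(O,S)$ and not $|O\setminus S|$. The former can be tiny even when $S$ and $O$ are disjoint.

### 3.3. Halving the Mismatch

Let $O$ be an optimal set. Suppose we have a bound $B\ge E(O)$ and a reference set $R$ with $|R|\ge k$ and $\delta(R,O)\le\tau$. A local search that fits the targets while staying close to $R$ finds a set with error at most a constant times $B$. Its number of surplus seeds is at most a constant times $\tau$.

We then try to remove the surplus. If every removal is cheap, we are done. If no cheap removal exists, Lemma 3 shows that the current set has mismatch below $\tau/2$ with $O$, so it becomes the new reference.

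The next search starts afresh, and its analysis uses only the mismatch of the reference. Hence the error does not accumulate from one round to the next.

**Procedure** $\mathrm{Round}(R,\tau,B)$

1. Set $F(S)=E(S)/B+\delta(R,S)/\tau$, $\ \theta=1/(160\tau)$, $\ \xi=\theta/(10n)$, and $S\leftarrow V$.
2. While some move lowers $F(S)+\theta|S|$ by more than $\xi$, perform it. A move adds one or two nodes, removes one node, or swaps one node for another.
3. While $|S|>k$, choose $s\in S$ minimizing $E(S-s)$. If $E(S-s)-E(S)>10\,(E(S)+4B)/\tau$, return $S$. Otherwise remove $s$.
4. Return $S$.

**Lemma 5.** *Let $|O|=k$, $B>0$ and $E(O)\le B$. Let $\tau\ge2$ be a power of two, and suppose $|R|\ge k$ and $\delta(R,O)\le\tau$. Then the set $S$ returned by $\mathrm{Round}(R,\tau,B)$ satisfies one of the following:*

*(i) $|S|\le k$ and $E(S)\le3\cdot10^{29}B$.*

*(ii) $|S|>k$ and $\delta(S,O)<\tau/2$.*

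The complete method is as follows.

**Algorithm 1** (Learning a Dirichlet boundary with $k$ seeds)

1. Starting from $V$, repeatedly remove the node that raises $E$ least, until a set $S_0$ of size $k$ remains. Record $S_0$. If $E(S_0)=0$, return it.
2. For each $B=2^{-i}E(S_0)$ with integer $0\le i\le\log_2(4n^5)$:
   - Set $R\leftarrow V$ and $\tau\leftarrow2^{\lceil\log_2n\rceil}$.
   - While $\tau\ge2$, compute $S=\mathrm{Round}(R,\tau,B)$. If $|S|\le k$, pad $S$ to size $k$, record it, and go to the next $B$. Otherwise set $R\leftarrow S$ and $\tau\leftarrow\tau/2$.
3. Return the recorded set with the least error.

## 4. Discussions

### 4.1. Comparison to Existing Seed Selection

The objective in [1] is the total score $L(S)=\sum_pf(p)$, which differs from (2) in general. The two agree in a basic case. If $g=0$, $\zeta_p+\lambda=\mu$ for all $p$, and the target and sources equal 1, then $E(S)=\mu(n-L(S))$. Theorem 1 then approximates the score that is missing, whereas the greedy bound approximates the score obtained.

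We do not use the submodularity theorem of [1]. As stated, it needs a restriction on the sources, since a new seed whose value is below the current score lowers that score.

Mahalanabis and Štefankovič [4] study $\operatorname{tr}(A_{UU}^{-1})$, which is (3) with the $r_t$ ranging over the coordinate vectors. They prove supermodularity for this case and give an approximation scheme for bounded treewidth. Kelner et al. [14] remove condition numbers from sparse regression when the features and the response are *jointly* walk-summable, whereas our targets are unrestricted. John et al. [15] obtain an $\tilde O(\log^{1.5}n)$ ratio under an exact budget for a cut objective that involves no target map.

### 4.2. Related Ideas in Local Search

Alternating insertions and removals is standard in sparse regression [16]. Step 1 of Algorithm 1 is the reverse greedy method, analyzed for $k$-median in [17]. The trace bound in the proof of Lemma 4 is a form of Foster's resistance identity [18], and our swaps resemble the capture argument of Arya et al. [19].

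For $k$-median, Li and Svensson [20] remove a constant number of surplus centers by enumeration. Our surplus can be large. The new ingredients are the two inequalities in terms of $\delta$ and the halving argument built on them.

### 4.3. General Tensors and Best Subset Regression

A footnote of [1] raises the possibility of non-diagonal diffusion tensors $K_p$. Their energy $\frac12\sum_p\nabla v(p)^\top K_p\nabla v(p)+\lambda|v|^2$ defines a matrix $\tilde A$ that need not be SDD. If $D_p/\gamma\preceq K_p\preceq D_p$ for diagonal matrices $D_p$, replacing each $K_p$ by $D_p$ gives the SDD matrix required below.

**Corollary 6.** *Given a symmetric matrix $\tilde A$ and a positive definite SDD matrix $A$ with $A/\gamma\preceq\tilde A\preceq A$, problem (2) for $\tilde A$ has a polynomial-time $C\gamma$-approximation with exactly $k$ seeds.*

A positive definite matrix is *walk-summable* [21] if it stays positive definite when each off-diagonal entry $x$ is replaced by $-|x|$.

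**Corollary 7.** *Let $X$ have full column rank, with $(X^\top X)^{-1}$ walk-summable. For every response $b$ and budget $k$, one can find in polynomial time a $k$-sparse $\beta$ with*
$$|X\beta-b|^2\le C\min_{\beta'\ k\text{-sparse}}|X\beta'-b|^2 .$$

## 5. Hardness Results

The following bounds show which features of Theorem 1 and Corollary 6 are necessary. Their proofs adapt the independent set reduction of [4] and the covering reductions of [12, 13].

**Theorem 8.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $\varepsilon\in(0,1)$ and $c\ge1$.*

*(a) Problem (2) has no polynomial-time approximation scheme, even for unweighted cubic graphs and one constant target.*

*(b) Replace $\|\cdot\|$ by $|\cdot|$ in (2). For systems (1) on general graphs with node-dependent $\zeta_p$, no polynomial-time algorithm always achieves error at most $n^{1-\varepsilon}\,\mathrm{OPT}$, even with $ck$ seeds.*

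*(c) In the setting of Corollary 6, with $\gamma$ part of the input, no polynomial-time algorithm always achieves error at most $c\gamma^{1-\varepsilon}\,\mathrm{OPT}$, even with $ck$ seeds.*

## 6. Conclusions

The positions and values of $k$ Dirichlet seeds can be learned within a constant factor of the least energy error, for every positive definite SDD system and all targets. Neither submodularity, good conditioning nor extra seeds are needed. Finding a small constant, handling non-uniform matroids, and treating plain squared error on pixel grids are not addressed here.

## Supplemental Materials

### A. Preliminaries and Proof of Lemma 2

**SDD matrices.** With $\chi_{pq}$ the sign of $A_{pq}$,
$$u^\top Au=\sum_{p<q}c_{pq}\big(u(p)+\chi_{pq}u(q)\big)^2+\sum_p\Big(A_{pp}-\sum_{q\ne p}c_{pq}\Big)u(p)^2.$$
So every SDD matrix is a sum of matrices $bb^\top$ in which $b$ has at most two nonzero entries. It also lies between 0 and twice its diagonal in the semidefinite order. Principal submatrices of $A$ are SDD, so
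$$A_{UU}^{-1}\succeq\tfrac12\operatorname{diag}(A_{UU})^{-1}.\tag{4}$$
Since $\langle u,e_p\rangle=(Au)(p)$, (3) and (4) give
$$\sum_{p\notin O}\frac{\langle u,e_p\rangle^2}{A_{pp}}\le2\|Q_Ou\|^2\qquad\text{for all }u\text{ and }O.\tag{5}$$

**Traces.** The basis $(e_p)_{p\in U}$ of $\mathbb R^U$ has Gram matrix $A_{UU}$. Hence, if $\Pi$ projects onto $\mathbb R^U$ and $P$ is any orthogonal projection,
$$\operatorname{tr}(P\Pi)=\operatorname{tr}(A_{UU}^{-1}G),\qquad G_{pq}=\langle Pe_p,Pe_q\rangle\quad(p,q\in U).\tag{6}$$

**Proof of Lemma 2.** We have $\delta(R,S)=|R|-\operatorname{tr}(P_RP_S)$, which gives (a). If $(u_i)$ is an orthonormal basis of $H_R$, then $\delta(R,S)=\sum_i\|Q_Su_i\|^2$, which gives (c). This sum is the squared Hilbert–Schmidt norm of $Q_SP_R$. Part (b) follows from
$$Q_SP_O=Q_S(Q_RP_O)+(Q_SP_R)P_O,$$
because multiplying by an orthogonal projection does not increase that norm. ∎

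**Elimination.** Let $T\subseteq V$, and let $\hat A$ be the Schur complement of $A$ onto $T$. It is positive definite and SDD. Indeed, eliminating one node $v$ changes the other entries of row $p$ by at most $c_{pv}\sum_{q\ne v}c_{vq}/A_{vv}\le c_{pv}$ in total absolute value, and it deletes an entry of absolute value $c_{pv}$.

Restriction to $T$ is an isometry from $H_T$ onto the functions on $T$ with the inner product given by $\hat A$. For $S\subseteq T$, the orthogonal complement of $H_S$ within $H_T$ consists of the members of $H_T$ that vanish on $S$. So the isometry carries $P_S$ to the corresponding projection for $\hat A$. Consequently, for every error function $F$,
$$F(S)=F(T)+\hat F(S)\qquad(S\subseteq T),\tag{7}$$
where $\hat F$ is the error function for $\hat A$ with the targets restricted to $T$. The value $\delta(R,S)=|R|-\operatorname{tr}(P_RP_S)$ is unchanged for $R,S\subseteq T$.

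**Setting for Lemmas 3 and 4.** Take $T=S\cup O$. By (7), the hypotheses of both lemmas pass from $F$ to $\hat F$. Since $F(T)\ge0$, their conclusions pass back from $\hat F$ to $F$. We may therefore assume $V=S\cup O$.

Put $I=S\setminus O$ and $J=O\setminus S$. Then $Q_O$ projects onto $\mathbb R^I$ and $Q_S$ projects onto $\mathbb R^J$. Define
$$w_s=\sum_{o\in J}c_{so}\quad(s\in I),\qquad w_o=\sum_{s\in I}c_{so}\quad(o\in J).$$
The matrices $L_I=A_{II}-\operatorname{diag}(w_s)$ and $L_J=A_{JJ}-\operatorname{diag}(w_o)$ are SDD. For $x\in\mathbb R^I$ and $v\in\mathbb R^J$,
$$\|x+v\|^2=x^\top L_Ix+v^\top L_Jv+\sum_{s\in I,\,o\in J}c_{so}\big(v(o)+\chi_{so}x(s)\big)^2.\tag{8}$$

### B. Proof of Lemma 3

For $s\in I$ let $\rho_s=\|P_Se_s\|^2/A_{ss}>0$. We first show that
$$\delta(S,O)\le2\sum_{s\in I}\rho_s.\tag{9}$$
By (8), $\|P_Se_s\|^2=\min_{v\in\mathbb R^J}\|e_s+v\|^2\ge A_{ss}-w_s$. Let $I_0=\{s\in I:\rho_s\le\frac12\}$. Then $w_s\ge A_{ss}/2$ on $I_0$, and $L_I\succeq0$ gives
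$$A_{I_0I_0}\succeq\tfrac12\operatorname{diag}(A_{I_0I_0}).$$

Let $\Pi$ project onto $\mathbb R^{I_0}$. By (6), $\operatorname{tr}(P_S\Pi)\le2\sum_{s\in I_0}\rho_s$. The operator $Q_O-\Pi$ is an orthogonal projection of rank $|I\setminus I_0|$, so
$$\operatorname{tr}\big(P_S(Q_O-\Pi)\big)\le|I\setminus I_0|\le2\sum_{s\in I\setminus I_0}\rho_s .$$
Adding the two bounds proves (9).

Removing $s$ from $S$ enlarges the range of $Q_S$ by the orthogonal direction $P_Se_s$. Hence
$$\ell\le F(S-s)-F(S)=\sum_t\frac{\langle P_Sy_t,e_s\rangle^2}{\rho_sA_{ss}} .$$
Multiply by $\rho_s$ and sum over $s\in I$. With (5) and (9), this yields
$$\ell\,\delta(S,O)\le4\sum_t\|Q_OP_Sy_t\|^2.$$
Finally, $Q_OP_Sy=Q_Oy-Q_OQ_Sy$, so
$$\|Q_OP_Sy\|^2\le\big(\|Q_Oy\|+\|Q_Sy\|\big)^2\le5\|Q_Oy\|^2+\tfrac54\|Q_Sy\|^2 .$$
Summing over the targets completes the proof. ∎

### C. Proof of Lemma 4

If $J=\emptyset$, then $F(S)=0$ in the reduced system, so assume $J\ne\emptyset$. Write
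$$\delta=\delta(O,S),\qquad\Gamma=A_{JJ}^{-1},\qquad z_t=Q_Sy_t\in\mathbb R^J,\qquad m_o=w_o\sum_tz_t(o)^2 .$$
Then
$$F(S)=\sum_tz_t^\top L_Jz_t+\sum_{o\in J}m_o.\tag{10}$$
Let $G$ be the Gram matrix of $(P_Oe_o)_{o\in J}$. By (6), $\delta=\operatorname{tr}(\Gamma G)$. Also $v^\top Gv=\min_{x\in\mathbb R^I}\|x+v\|^2$, so (8) gives $G\succeq L_J$.

**Step 1: insertions.** Let $b\in\mathbb R^J$ have support $D$ of size one or two, and put $u=\Gamma b\in\mathbb R^J$. Then $\langle u,v\rangle=b^\top v$ for all $v\in\mathbb R^J$. Thus $u$ is orthogonal to $\mathbb R^{J\setminus D}$, and it lies in the range of $Q_S-Q_{S\cup D}$. Therefore
$$\sum_t\frac{(b^\top z_t)^2}{b^\top\Gamma b}=\sum_t\frac{\langle u,y_t\rangle^2}{\|u\|^2}\le F(S)-F(S\cup D)\le a.\tag{11}$$
The matrix $L_J$ is a sum of such matrices $bb^\top$, so
$$\sum_tz_t^\top L_Jz_t\le a\operatorname{tr}(\Gamma L_J)\le a\delta.\tag{12}$$
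Moreover, $1/\Gamma_{oo}=\min\{\|v\|^2:v\in\mathbb R^J,\ v(o)=1\}\ge w_o$. Taking $b=e_o$ in (11) gives $m_o\le a$ for every $o\in J$.

**Step 2: nodes without a substitute.** Say that $s\in I$ is *attached* to $o\in J$ if $c_{so}>0$ and $c_{so}\ge\frac34w_s$. Each $s$ is attached to at most one node. Let $J_0$ be the set of nodes of $J$ to which no $s$ is attached.

Fix $o\in J_0$, take $v=e_o$ in (8), and drop the nonnegative term $x^\top L_Ix$. For each $s$ with $c_{so}>0$, the remaining terms containing $x(s)$ sum to at least
$$\min_{\alpha\in\mathbb R}\big[c_{so}(1+\alpha)^2+(w_s-c_{so})\alpha^2\big]=c_{so}\Big(1-\frac{c_{so}}{w_s}\Big)\ge\frac{c_{so}}4 .$$
Hence $G_{oo}\ge A_{oo}-w_o+w_o/4\ge A_{oo}/4$. By (4),
$$\delta\ge\frac12\sum_{o\in J}\frac{G_{oo}}{A_{oo}}\ge\frac{|J_0|}8 .$$
It follows that
$$\sum_{o\in J_0}m_o\le8a\delta.\tag{13}$$

**Step 3: swaps.** Let $o\in J\setminus J_0$, choose a node $s$ attached to it, and put $S'=S+o-s$. Fix one target $y$, and write $z=Q_Sy$ and $r=\langle y,e_s\rangle$. For $v\in\mathbb R^J$ define
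$$\varphi(v)=\sum_{q\in J-o}A_{sq}v(q),\qquad W(v)=\sum_{q\in J-o}c_{sq}v(q)^2 .$$
By Cauchy–Schwarz and attachment,
$$\varphi(v)^2\le(w_s-c_{so})W(v)\le\tfrac14A_{ss}W(v).$$

The range of $Q_{S'}$ consists of the vectors $\alpha e_s+v$ with $v\in\mathbb R^{J-o}$. Therefore
$$\begin{aligned}
\|Q_{S'}y\|^2&=\max_{\alpha,v}\ \Big[2\langle y,\alpha e_s+v\rangle-\|\alpha e_s+v\|^2\Big]\\
&=\max_v\ \Big[\|z\|^2-\|z-v\|^2+\frac{(r-\varphi(v))^2}{A_{ss}}\Big].
\end{aligned}$$
Put $h=z-v$, so that $h(o)=z(o)$. Since $L_J\succeq0$ and $w_q\ge c_{sq}$,
$$\|h\|^2\ge w_oz(o)^2+W(h).$$
On the other hand, $r-\varphi(v)=r-\varphi(z)+\varphi(h)$. Cauchy–Schwarz with weights $\frac14,\frac12,\frac14$ gives
$$\frac{(r-\varphi(v))^2}{A_{ss}}\le\frac{4r^2+2\varphi(z)^2+4\varphi(h)^2}{A_{ss}}\le\frac{4r^2}{A_{ss}}+\frac12W(z)+W(h).$$
The terms $W(h)$ cancel, and we obtain
$$\|Q_{S'}y\|^2-\|Q_Sy\|^2\le-w_oz(o)^2+\frac{4r^2}{A_{ss}}+\frac12W(z).$$

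Sum over the targets and use $F(S')-F(S)\ge-\xi$:
$$m_o\le\xi+4\sum_t\frac{\langle y_t,e_s\rangle^2}{A_{ss}}+\frac12\sum_t\sum_{q\in J}c_{sq}z_t(q)^2 .$$
Different nodes $o$ use different nodes $s$. Summing over $o$ and applying (5) and (10),
$$\sum_{o\in J\setminus J_0}m_o\le n\xi+8F(O)+\frac12\sum_{q\in J}m_q\le n\xi+8F(O)+\frac12F(S).\tag{14}$$

Substituting (12), (13) and (14) into (10) gives $\frac12F(S)\le9a\delta+8F(O)+n\xi$. ∎

### D. Proofs of Lemma 5 and Theorem 1

**Proof of Lemma 5.** By Lemma 2(c), the function $F$ in $\mathrm{Round}$ is an error function. The hypotheses give $F(O)\le2$. Since $|R|\ge|O|$, Lemma 2(a) gives $\delta(O,R)\le\delta(R,O)\le\tau$.

Let $S$ be the set at the end of step 2. By Lemma 2(b),
$$\delta(O,S)\le2\tau+2\delta(R,S)\le2\tau\big(1+F(S)\big).$$
No move lowers $F+\theta|\cdot|$ by more than $\xi$, and $\xi\le0.1\theta$. So Lemma 4 applies with $a=2.1\theta$:
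$$F(S)\le32+18\cdot2.1\theta\cdot2\tau\big(1+F(S)\big)+\theta/5=32+0.4725\big(1+F(S)\big)+\theta/5 .$$
Hence $F(S)\le62$, and in particular $E(S)\le62B$. Lemma 3 applies with $\ell=0.9\theta$, and gives
$$|S|-k\le\delta(S,O)\le\frac{5\cdot62+20\cdot2}{0.9\,\theta}\le62500\,\tau.\tag{15}$$

Now consider step 3. Put $\Phi(S)=E(S)+4B$, which is initially at most $66B$. Suppose $j=|S|-k\ge1$, and let $\ell$ be the least increase of $E$ caused by one removal. Lemma 3, applied to $E$, gives
$$\ell\,\delta(S,O)\le5\Phi(S).$$
If the procedure returns at this point, then $\ell>10\Phi(S)/\tau$. So $\delta(S,O)<\tau/2$, which is (ii).

Otherwise $\ell\le10\Phi(S)/\tau$. Also $\ell\le5\Phi(S)/j$, because $\delta(S,O)\ge j$. The removal therefore multiplies $\Phi$ by at most $1+\min(10/\tau,\,5/j)$. If the procedure reaches step 4, then by (15) the product of these factors is at most
$$\exp\Big(\frac\tau2\cdot\frac{10}\tau+\sum_{\tau/2<j\le62500\tau}\frac5j\Big)\le(125000\,e)^5 .$$
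Since $66\,(125000\,e)^5<3\cdot10^{29}$, we obtain (i). ∎

**Proof of Theorem 1.** Apply (7) with $T=V_c$. A $C$-approximation for the reduced system is a $C$-approximation for the original one, so we may assume $V_c=V$. Since $E$ is non-increasing, there is an optimal set $O$ with $|O|=k$.

*Initial estimate.* In step 1 of Algorithm 1, consider a removal from a set of size $k+j$. By Lemmas 2(a) and 3, it multiplies $E+4\,\mathrm{OPT}$ by at most $1+5/j\le(1+1/j)^5$. Since $E(V)=0$,
$$\mathrm{OPT}\le E(S_0)\le4(n-k+1)^5\,\mathrm{OPT}\le4n^5\,\mathrm{OPT}.$$
If $\mathrm{OPT}=0$, then $S_0$ is optimal. Otherwise one of the values $B$ in step 2 satisfies $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. Fix that value.

*Approximation ratio.* The hypotheses of Lemma 5 hold in the first round, since $\delta(V,O)=n-k\le\tau$. Outcome (ii) establishes them for the next round. At $\tau=2$, outcome (ii) is impossible, since $|S|>k$ implies $\delta(S,O)\ge1$. Hence some round has outcome (i). Padding does not increase $E$, so a recorded set has error at most $6\cdot10^{29}\,\mathrm{OPT}$.

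*Running time.* There are $O(\log^2n)$ rounds. In each round, whatever the value of $B$, the search objective starts at $\theta n$, stays nonnegative, and falls by more than $\theta/(10n)$ per move. So there are at most $10n^2$ moves, each chosen among $O(n^2)$ candidates.

With $U=V\setminus S$, the matrix $Q_S$ has rows $A_{UU}^{-1}A_{UV}$ on $U$ and zero rows elsewhere. Every value of $E$ and $\delta$ is therefore a rational number of polynomial length, computable from the input in polynomial time. ∎

### E. Proofs of Corollaries 6 and 7

**Corollary 6.** Formula (3) holds for any positive definite matrix. Let $\tilde E$ be the error function for $\tilde A$, and put $r_t=\tilde Ay_t$. Let $E$ be the error function for $A$ with targets $A^{-1}r_t$. For every $U$,
$$A_{UU}^{-1}\preceq\tilde A_{UU}^{-1}\preceq\gamma A_{UU}^{-1}.$$
So $E\le\tilde E\le\gamma E$, and Theorem 1 applied to $E$ gives ratio $C\gamma$. ∎

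**Corollary 7.** Put $A=(X^\top X)^{-1}$. We use the standard rescaling of walk-summable matrices (see [14]). Let $\bar A$ have the diagonal of $A$ and off-diagonal entries $-|A_{pq}|$. It is positive definite with nonpositive off-diagonal entries, so $x=\bar A^{-1}\mathbf 1$ is positive. The identity $\bar Ax=\mathbf 1$ shows that $\operatorname{diag}(x)A\operatorname{diag}(x)$ is SDD. After dividing column $p$ of $X$ by $x_p$, we may thus assume that $A$ is SDD.

Take $y=X^\top b$ and $f=X^\top X\beta$. Then $f\in H_S$ exactly when $\beta$ is supported in $S$, and
$$\|f-y\|^2=|X\beta-b|^2-\min_{\beta'}|X\beta'-b|^2,$$
where the minimum is unconstrained. The subtracted constant is nonnegative, so Theorem 1 gives the claim. ∎

### F. Proof of Theorem 8

Throughout, $g=0$ and $V_c=V$.

**(a)** Minimum vertex cover in cubic graphs has no polynomial-time approximation scheme unless P = NP [22]. Give the edges of a cubic graph conductance 1, and set $\zeta_p+\lambda=1$ and $y=\mathbf 1$. Then $A_{pp}=4$ and $Ay=\mathbf 1$.

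Let $U=V\setminus S$ span $e(U)$ edges. Testing with $v=\frac14\mathbf 1_U$ gives
$$E(S)\ge2\langle y,v\rangle-\|v\|^2=|U|/4+e(U)/8,$$
with equality when $e(U)=0$.

Let $k$ be the minimum size of a vertex cover. Then $k\ge n/2$ and $\mathrm{OPT}=(n-k)/4$. A $(1+\eta)$-approximate solution has $e(U)\le2\eta(n-k)\le2\eta k$. Adding one endpoint of each uncovered edge gives a cover of size at most $(1+2\eta)k$. Trying every $k$ would thus give an approximation scheme for vertex cover.

**The covering problem used in (b) and (c).** For every constant $c$, it is NP-hard to distinguish set systems whose ground set is partitioned by some $k$ of the sets from those with no cover by at most $ck$ sets ([23], in the form stated in [24]). Let $N\ge2$ be a polynomially bounded integer that is at least $ck$, the number of sets and the number of elements.

**(b)** Let $M=N^\nu$, where $\nu=\lceil11/\varepsilon\rceil$. Create one node for each set and $M$ copies of each element. Join each copy to the sets containing its element by edges of conductance 1. Choose $\zeta_p$ so that $A_{pp}=2N$ at copies and $A_{pp}=M^3N^2$ at set nodes. The target is 1 at copies and 0 at set nodes. By (1), every solution satisfies
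$$|f(p)|\le\frac{\max_q|f(q)|}{M^2N}\qquad\text{at each set node }p\text{ that is not a seed}.\tag{16}$$

If a partition exists, use its sets as seeds with value $2N$. The maximum principle gives $0\le f\le2N$. By (16), the other set nodes have value at most $2/M^2$, so every copy has value within $1/M^2$ of 1. The squared error is at most $5N^3$.

Now suppose that no $ck$ sets form a cover, but some solution with at most $ck$ seeds has squared error below $M/8$. Then $\max|f|\le M$, so (16) is at most 1. Some element lies in no seed set. At least $M-ck\ge M/2$ of its copies are not seeds, and each of these has value at most $1/2$. They contribute error at least $M/8$, a contradiction.

Finally, $n\le2MN$, so $5N^3n^{1-\varepsilon}<M/8$ by the choice of $\nu$. The assumed algorithm would distinguish the two cases.

**(c)** Let $X$ be the element-by-set incidence matrix, and let $\eta=N^{-\nu}$ for a constant integer $\nu$. Put
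$$\tilde A=(X^\top X+\eta\,\mathrm{Id})^{-1},\qquad A=\eta^{-1}\mathrm{Id},\qquad\gamma=1+N^2/\eta,\qquad y=X^\top\mathbf 1 .$$
Then $A$ is SDD and $A/\gamma\preceq\tilde A\preceq A$. Write $\rho=c\gamma^{1-\varepsilon}\ge1$. For large enough $\nu$ we have $\rho\eta k\le2cN^3\eta^\varepsilon<1$.

The solutions with seed set $S$ are $f=\tilde A^{-1}\beta$ with $\beta$ supported in $S$. Their error is $\psi(\beta)-\psi_0$, where
$$\psi(\beta)=|X\beta-\mathbf 1|^2+\eta|\beta|^2,\qquad\psi_0=\min\psi\ge0 .$$
A partition gives $\mathrm{OPT}\le\eta k-\psi_0$. The assumed algorithm would then find $\beta$ with at most $ck$ nonzero entries and
$$\psi(\beta)\le\psi_0+\rho(\eta k-\psi_0)\le\rho\eta k<1.$$
An uncovered element contributes 1 to $\psi$, so the support of $\beta$ would be a cover by at most $ck$ sets. This again distinguishes the two cases. ∎
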